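# Online Pricing with Patient Buyers Who Doubt the Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with unlimited supply posts prices in $[0,1]$ to an adversarial stream of $T$ buyers, each of whom can wait up to $\tau$ days. If she announces her prices in advance and is believed completely, the optimal regret against the best fixed price is known to be of order $T^{2/3}$. We show that any fixed amount of doubt changes this exponent. If each buyer may assign probability up to $\eta$ to the announcement being broken, the minimax regret is $\tilde\Theta(\eta^{1/10}\tau^{3/10}T^{7/10})$, for $\eta\ge(\tau/T)^{1/3}$ and $\tau\ge 9$. With no announcements and arbitrary beliefs it is $\tilde\Theta(\tau^{3/10}T^{7/10})$. Our seller holds rare random sales whose only purpose is to count the waiting buyers. Such sales are necessary: for sellers who neither announce prices nor give the item away, the minimax regret is $\tilde\Theta(\tau^{1/4}T^{3/4})$.

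## 1 Introduction

A seller who learns a price by trial and error reads her sales as a measurement of demand. This reading is unreliable when buyers can wait. A slow day may mean that the price was too high, or that buyers expect a better price tomorrow. The seller sees neither their expectations nor how many of them are waiting.

Feldman, Koren, Livni, Mansour and Zohar [8] identified this difficulty and introduced a model that sets expectations aside. Their seller publishes every price $\tau$ days ahead, and each buyer picks the cheapest day in his window. For a continuum of prices they obtained regret of order $T^{3/4}$, which Koren, Livni and Mansour [11] improved to the optimal $\tilde O(T^{2/3})$.

We return to the question behind that model: how well can a seller learn when buyers act on their own guesses about future prices? We allow each buyer an arbitrary belief. If prices are announced, we require only that he gives the announcement probability at least $1-\eta$. The model of [8] is the case $\eta=0$. Our contributions are as follows.

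(i) We give an efficient algorithm with regret $\tilde O(\tau^{1/3}T^{2/3}+\eta^{1/10}\tau^{3/10}T^{7/10})$. When run with $\eta=1$ it needs no announcements.

(ii) We prove a matching lower bound whenever the second term dominates and $\tau\ge9$. It holds even though the seller never breaks her word. The bound for $\eta=1$ also holds for sellers who announce nothing.

(iii) Without announcements, we determine the trade-off between regret and the number of days on which the item is free. With no such days, the rate $T^{3/4}$ is optimal.

The exponent $7/10$ arises as follows. Holding each price for $B$ days leads to regret $B^{1/3}T^{2/3}$, provided that demand in each block can be measured. The buyers waiting at the ends of a block distort the measurement by about $\tau$. A one-day sale reveals this distortion at a cost of about $\eta\tau$. Holding the sale with probability $(\tau/B)^2$ already gives an unbiased correction of acceptable variance. The total is $B^{1/3}T^{2/3}+\eta\tau^3T/B^3$, and optimizing $B$ gives the rate.

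Section 2 defines the model and states the theorems. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

### 1.1 Related work

Kleinberg and Leighton [10] established the $T^{2/3}$ rate for impatient buyers. Our lower bound follows them in hiding a narrow bump in a flat revenue curve. The works closest to ours are [8, 11], and both rely on buyers who respond exactly to announced prices. We take from [8] the use of blocks, and from [11] the observation that small price changes are cheap. We keep price changes small by sweeping through a systematic sample [12]. Ordering a batch of actions to save movement also appears in [6].

Several papers study buyers who forecast prices under further structural assumptions. Mashiah, Attias and Mansour [13] consider i.i.d. patient buyers who respond to a known selling strategy. Birge, Chen and Keskin [2] study markdown policies with forward-looking customers. Wu, Johari, Syrgkanis and Weintraub [15] show that an extra discount level removes the bias that waiting causes in a price experiment. Their buyers have correct expectations during the experiment, and their goal is to estimate a demand gradient.

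Our feedback is related to bandits with composite anonymous feedback [4]. Wan, Sun and Zhang [14] prove a $\tilde\Omega(K^{1/3}T^{2/3})$ bound for $K$ arms with adaptive delays. They use the delays to mask a better arm within the random baseline of Dekel et al. [7], and we use the same broad idea. Our seller, however, can force the delayed demand into the open, so that quantity must itself be disguised. Paying for an observation with small probability is familiar from label-efficient prediction [5].

## 2 Setup and Main Results

Fix integers $1\le\tau<T$ and write $M=T/\tau$. Buyer $t\in\{1,\dots,T\}$ has a value $v_t\in[0,1]$ and a window of days $[t,d_t]$, where $t\le d_t\le\min\{t+\tau,T\}$. The price on day $s$ is $p_s\in[0,1]$. We consider two protocols.

- **Announced.** At the start of day $s$ the seller publishes $p_{s+\tau}$ (on day 1, all of $p_1,\dots,p_{\tau+1}$). She always honors these prices.
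- **Unannounced.** At the start of day $s$ she publishes only $p_s$.

After each day she sees only the number of items taken that day. At a positive price this is equivalent to the daily revenue feedback of [8].

Each buyer has a *belief*. This is a rule that maps the prices published so far to a *forecast*, a distribution over the prices he will be charged in the rest of his window. A buyer of value $v$ buys on the first day $s$ on which $v-p_s$ is at least the best expected surplus from waiting under his current forecast. On his last day, waiting is worth zero.

In the unannounced protocol beliefs are unrestricted. In the announced protocol buyers have *doubt at most $\eta$*: every forecast gives probability at least $1-\eta$ to the announced prices.

Our upper bounds use only three consequences of these definitions.

- **(B1)** A buyer never pays more than his value. If he is still waiting on his last day and the price is at most his value, he buys.
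- **(B2)** A waiting buyer takes the item when its price is zero.
- **(B3)** In the announced protocol, he does not buy on day $s$ if a later day $s'$ of his window has $p_{s'}<p_s-\eta$.

For (B3), if $p_s\le v$ then waiting for day $s'$ is worth at least $(1-\eta)(v-p_{s'})\ge v-p_{s'}-\eta>v-p_s$.

Values, windows and beliefs are fixed before play. The seller knows $T$, $\tau$ and $\eta$. By (B1), a constant price $p$ sells to exactly the buyers of value at least $p$, so we define

$$\mathrm{Regret}_T=\max_{p\in[0,1]}p\,|\{t:v_t\ge p\}|-\mathbb E[\text{seller's revenue}].$$

### 2.1 Main Results

All implied constants are absolute.

**Theorem 1.** *In the announced protocol with doubt at most $\eta\in[0,1]$, Algorithm 1 with suitable parameters guarantees*
$$\mathrm{Regret}_T=O\big((\tau^{1/3}T^{2/3}+\eta^{1/10}\tau^{3/10}T^{7/10})\log^{1/3}T\big).$$
*In the unannounced protocol it guarantees $O(\tau^{3/10}T^{7/10}\log^{1/3}T)$.*

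**Theorem 2.** *Let $\tau\ge9$, and let $M$ exceed a sufficiently large absolute constant. In the announced protocol with $M^{-1/3}\le\eta\le1$, every seller has regret $\Omega(\eta^{1/10}\tau^{3/10}T^{7/10})$ on some sequence of buyers. In the unannounced protocol, every seller has regret $\Omega(\tau^{3/10}T^{7/10})$ on some sequence of buyers.*

**Theorem 3.** *Let $\tau$ and $M$ be as in Theorem 2, and let $0\le\Phi\le M^{7/10}$. In the unannounced protocol, consider the sellers who, against every sequence of buyers, post price zero on at most $\Phi$ days in expectation. Up to a factor $O(\log^{1/3}T)$, their minimax regret is*
$$\tau\cdot\min\{M^{3/4},\;M^{7/9}\Phi^{-1/9}\}.$$
*For $\Phi=0$ this is read as $\tau M^{3/4}=\tau^{1/4}T^{3/4}$.*

## 3 Algorithm

Assume $\eta>0$, and in the unannounced protocol set $\eta=1$. Let $h=\tau+1$. Fix integers $B\ge h$ and $n\ge2$, and put
$$q=(h/B)^2,\qquad H=B+3h,\qquad \theta(x)=\mathbf 1\{x\le2\eta\}.$$

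An *epoch* consists of $\tau$ opening days, then $n$ blocks of $B$ days, then one closing day. There are $K=\lfloor T/(nB+h)\rfloor$ epochs. Within an epoch, $t_j$ is the first day of block $j$, and $t_{n+1}$ is the closing day. Days outside blocks have price 1 unless a sale is held. Let $S(t)$ be the number of items taken before day $t$.

---

**Algorithm 1: Pricing with random sales**

Start with $w$ uniform on $\{1/n,2/n,\dots,1\}$, and let $\gamma=\sqrt{\ln n/(72K)}/(nB)$. In each epoch:

1. Draw $U$ uniformly from $[0,1)$. For $j=1,\dots,n$, the price $x_j$ of block $j$ is the quantile of $w$ at level $(U+j/n)\bmod 1$. Set $x_0=x_{n+1}=1$.
2. Draw independent $\xi_1,\dots,\xi_{n+1}\sim\mathrm{Bernoulli}(q)$. If $\xi_j=1$, hold a *sale*: the price on day $t_j$ is $\min\{x_j,(x_{j-1}-2\eta)^+\}$.
3. Record $C_j=S(t_{j+1}-\tau)-S(t_j-\tau)$ for each block. Whenever $\xi_j=1$, record $G_j=S(t_j+\theta(x_{j-1}))-S(t_j-\tau)$.
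4. Call block $j$ *regular* if $\theta(x_{j-1})=\theta(x_j)$. Set $\ell_j=0$ for irregular blocks. For regular blocks set
$$\ell_j=H-x_j\Big(C_j+2h-\frac{\xi_{j+1}}{q}(2h-G_{j+1})-\frac{\xi_j}{q}G_j\Big).$$
5. Let $\hat\ell(x)=\sum_{j=1}^n\mathbf 1\{x_j=x\}\,\ell_j/w(x)$, and update $w(x)\propto w(x)e^{-\gamma\hat\ell(x)}$.

---

Because of the opening days, every price is determined in time to be announced.

The sale works in one of two ways. An announced discount makes everyone who can wait for it do so, and a free day makes everyone present act. In both cases beliefs drop out of the count. To make this precise, let $Z(t)$ be the number of buyers whose last day is before $t$ and who have bought. Let $A(t)\le h$ be the number of windows that contain day $t$. Note that $A(t)$ does not depend on prices. Whether or not there is a sale, define

$$G_j=Z(t_j)+\theta(x_{j-1})A(t_j)-S(t_j-\tau).\tag{1}$$

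**Lemma 4.** *We have $0\le G_j\le2h$. Given the earlier epochs and $U$, the number $G_j$ is independent of $\xi_j$. If $\xi_j=1$, it equals the number recorded in step 3.*

*Proof.* Anyone who bought before day $t_j-\tau$ is counted in $Z(t_j)$. Every other buyer counted by the first two terms of (1) arrived in $[t_j-2\tau,t_j]$. This gives the range.

Purchases before day $t_j-\tau$ occur before $p_{t_j}$ is published. The price on $[t_j-\tau,t_j)$ is constant and equal to $x_{j-1}$. By (B1), a remaining buyer whose last day lies in this interval buys exactly when his value is at least $x_{j-1}$. So no term of (1) depends on $\xi_j$.

Now suppose $\xi_j=1$. If $\theta(x_{j-1})=0$, then by (B3) no buyer whose window contains $t_j$ buys before that day. Hence $S(t_j)=Z(t_j)$. If $\theta(x_{j-1})=1$, the sale price is zero, and (B2) gives $S(t_j+1)=Z(t_j)+A(t_j)$. ∎

**Lemma 5.** *With $n=\max\{2,\lceil(T/(B\ln T))^{1/3}\rceil\}$, Algorithm 1 holds at most $2h^2T/B^3$ sales in expectation, and*
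$$\mathrm{Regret}_T=O\big((B\log T)^{1/3}T^{2/3}+\eta h^3T/B^3\big).$$
*If all $\xi_j$ are instead set to zero, the bound holds with $hT/B$ as its last term.*

*Proof.* The expected number of sales is $q(n+1)K\le2h^2T/B^3$. The regret bound is trivial if $K=0$, so assume $K\ge1$.

In any epoch, the sample of step 1 has three properties. Each $x_j$ has law $w$. Each price $x$ occurs at most $nw(x)+1$ times. The sequence $x_1,\dots,x_n$ is a cyclic shift of a sorted sequence. The last property implies that $\sum_{j=1}^n(x_j-x_{j-1})^+\le1$ and that at most three blocks are irregular.

*Revenue.* Assign each buyer to the block that contains his last day, if there is one. Let $D_j(x)$ count the buyers of block $j$ with value at least $x$. Let $Z_j=Z(t_{j+1})-Z(t_j)$ count the buyers of block $j$ who buy. With $\phi(x)=x\theta(x)$ and $A_j=A(t_j)$, define
$$\rho_j=x_jZ_j+\phi(x_j)(A_{j+1}-A_j),\qquad \underline\rho_j(x)=xD_j(x)+\phi(x)(A_{j+1}-A_j).$$
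The function $\underline\rho_j$ is nonrandom and takes values in $[-h,H]$. No price in block $j$ exceeds $x_j$, so (B1) gives $\rho_j\ge\underline\rho_j(x_j)$. For a fixed $x$, telescoping gives
$$\sum_j\underline\rho_j(x)\ge\sum_jxD_j(x)-h.\tag{2}$$

At most $h$ buyers of block $j$ pay less than $x_j$, and each of them saves at most $(x_j-x_{j-1})^++2\eta\xi_j$. The sequence $\phi(x_1),\dots,\phi(x_n)$ decreases at most twice. Summation by parts therefore gives $\sum_j\phi(x_j)(A_{j+1}-A_j)\le3h$. So the buyers of the $n$ blocks pay at least
$$\sum_j\rho_j-4h-2\eta h\sum_j\xi_j.\tag{3}$$

*Estimates.* Let $\mathbb E'$ denote expectation given the earlier epochs and $U$. Since $C_j\le B+\tau$, we have $0\le\ell_j\le H+2h(\xi_j+\xi_{j+1})/q$. Hence
$$\mathbb E'\ell_j^2\le3(H^2+8h^2/q)\le72B^2.$$
For a regular block, (1) gives $\rho_j=x_j(C_j+G_{j+1}-G_j)$. Lemma 4 then gives $\mathbb E'\ell_j=\mathbb E'[H-\rho_j]$. For every block, therefore, $\mathbb E'\ell_j\le H-\underline\rho_j(x_j)$. Averaging over $U$ and the past,
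$$\mathbb E\,\hat\ell(x)\le\sum_j\big(H-\underline\rho_j(x)\big),\qquad \mathbb E\langle w,\hat\ell\rangle\ge\mathbb E\sum_j(H-\rho_j)-3(H+h).\tag{4}$$
By Cauchy–Schwarz over the occurrences of each price,
$$\mathbb E\sum_xw(x)\hat\ell(x)^2\le\mathbb E\sum_x\frac{nw(x)+1}{w(x)}\sum_j\mathbf 1\{x_j=x\}\ell_j^2\le144n^2B^2.$$

*Regret.* For nonnegative losses, exponential weights satisfies the following inequality for every $x$ ([1]; see the proof of Theorem 3.1 in [3]):
$$\sum_{\text{epochs}}\big(\langle w,\hat\ell\rangle-\hat\ell(x)\big)\le\frac{\ln n}{\gamma}+\frac\gamma2\sum_{\text{epochs}}\sum_{x'}w(x')\hat\ell(x')^2.$$
The expectation of the right side is at most $17\sqrt{nBT\ln n}$. We combine this with (2), (3) and (4). Only $O(Kh+nB)$ buyers belong to no block, and rounding the best price down to the grid loses at most $T/n$. Since $KB\le T/n$ and $nB\le T$, we obtain
$$\mathrm{Regret}_T=O\big(\sqrt{nBT\ln n}+T/n+\eta h^3T/B^3\big).$$
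The choice of $n$ gives the claim, which is trivial when $T<B\ln T$.

If all $\xi_j=0$, then $H-\rho_j-4h\le\ell_j\le H-\rho_j$ on regular blocks. The first inequality in (4) is unchanged, the second loses $4h$ per block, and there is no cost for sales. ∎

*Proof of Theorem 1.* Increasing $\eta$ enlarges the class of buyers, so we may replace $\eta$ by $\max\{\eta,M^{-1/3}\}$. Apply Lemma 5 with $B=h\lceil(\eta^3M)^{1/10}\rceil$. ∎

*Proof of the upper bound in Theorem 3.* The price is zero only during sales. If $\Phi\ge M^{1/4}$, take $B=h\lceil(2M/\Phi)^{1/3}\rceil$. There are then at most $\Phi$ sales in expectation, and the regret is $O(\tau M^{7/9}\Phi^{-1/9}\log^{1/3}T+\tau\Phi)$. The first term dominates because $\Phi\le M^{7/10}$. If $\Phi<M^{1/4}$, hold no sales and take $B=h\lceil M^{1/4}\rceil$. ∎

## 4 Lower Bound

We hide a slightly better price in a flat revenue curve. When the seller tries that price, other buyers postpone their purchases and so cancel the extra demand. They later release it slowly, and it looks like an ordinary fluctuation in the size of the market. The seller can inspect the backlog, but only by sacrificing revenue.

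We first analyze this mechanism as an abstract game, and then embed the game in each protocol. The notation of Section 3 is no longer in use.

### 4.1 The buffer game

Fix integers $R\ge L\ge1$ and $n\ge2500L$, and let $\epsilon=1/n$. Put $a_i=0.8+i\epsilon/10$ for $0\le i\le n$. Let $I_i=(a_{i-1},a_i]$ for $i\ge1$, and $I_0=\emptyset$.

Let $g_0(p)=\min\{1,1/(2p)\}$ on $[0,1]$. For $i\ge1$, let $g_i$ equal $g_0(a_{i-1})$ on $I_i$ and $g_0$ elsewhere. Set $\kappa_0=0$, and $\kappa_i=\epsilon/(20a_{i-1})\ge\epsilon/18$ for $i\ge1$. Then
$$0\le g_i-g_0\le\tfrac{\epsilon}{12}\mathbf 1_{I_i},\qquad p\,g_i(p)\le\tfrac12+\kappa_i\mathbf 1_{I_i}(p),\qquad a_ig_i(a_i)=\tfrac12+\kappa_i.\tag{5}$$

**Values.** A player faces an unknown environment $i\in\{0,\dots,n\}$ for $R$ rounds. The rounds are grouped into *phases* of length $L$, the last possibly shorter. Each phase has an independent *level* $W$. Its density is fixed, is supported on $[1/4,1/2]$, and has a square root that is Lipschitz on $\mathbb R$.

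Given the levels, each round $r$ has an independent value $V_r$. With probability $1-W$ it is zero. Otherwise $V_r=\max\{p:g_i(p)\ge U_r\}\ge1/2$, where $U_r$ is uniform on $[0,1]$.

In round $r$ the player names a price $P_r$. Let $X_r=\mathbf 1\{V_r>0,\ V_r\ge P_r\}$. Its conditional mean is $x=Wg_i(P_r)$.

**Moves.** There is a hidden bit $b_r$, the *buffer*, with $b_0=0$. At the start of each phase the player sees a *displayed level* $\tilde W=W+\sigma$, with $\sigma$ defined below. In each round she chooses one of two moves.

- *Quiet round.* She names $P_r$ and sees only $Y_r=X_r+b_{r-1}-b_r$. The environment chooses $b_r$ so that $Y_r\in\{0,1\}$.
- *Audit.* She sees $b_{r-1}$ and then names $P_r$. She learns which of the events $V_r=0$, $0<V_r<P_r$ and $X_r=1$ holds. Then $b_r=0$.

Let $F$ be the number of audits, and $N_i$ the number of rounds with $P_r\in I_i$.

**The environment's rule.** Let $\pi$ be the conditional probability, in environment $i$, that the current buffer is 1 given the player's transcript. Let $\bar\pi=0.1$ if some quiet round since the last audit (or since the start) has shown $Y=0$, and let $\bar\pi=0$ otherwise. Put $\delta=\pi-\bar\pi$. At the start of each phase, the environment fixes
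$$\sigma=\delta/(4L).$$

In a quiet round, let $\tilde x=\tilde Wg_0(P_r)$, and set
$$y=\tilde x\ \text{ if }\bar\pi=0.1,\qquad y=(\tilde x-0.1)/0.9\ \text{ if }\bar\pi=0.$$
In both cases $y\le\tilde x$. If $X_r+b_{r-1}\ne1$, then $Y_r$ is forced. Otherwise the environment sets $Y_r=1$ with probability $(y-x\pi)/(x+\pi-2x\pi)$. This is a valid probability when
$$x\pi\le y\le x+\pi(1-x).\tag{6}$$

Since $X_r$ and $b_{r-1}$ are conditionally independent, $Y_r$ has conditional mean $y$. *As a function of the transcript, this mean does not depend on $i$.* By Bayes' rule, the new value of $\pi$ is
$$\frac{x\pi}{y}\ \text{ if }Y_r=1,\qquad 1-\frac{(1-x)(1-\pi)}{1-y}\ \text{ if }Y_r=0.\tag{7}$$
After an audit $\pi=0$. Together with (7), this shows that $\bar\pi=0$ implies $\pi=0$.

These recursions express $\pi,\delta,\sigma$ and $W=\tilde W-\sigma$ in terms of $i$ and the transcript. We can therefore evaluate them for all $i$ on one transcript, writing $\delta^i$ and $\sigma^i$.

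**Lemma 6.** *On every transcript whose displayed levels lie in $[0.24,0.51]$, condition (6) holds for all $i$, and at all times*
$$\delta^0=\sigma^0=0,\qquad\sum_i|\delta^i|\le101\epsilon L\le0.05,\qquad\sum_i|\sigma^i|\le25\epsilon\le0.01.$$
*Moreover, the sum of $|\sigma^i|$ over all rounds is at most $25\epsilon N_i$.*

In particular, every environment produces only such transcripts, and the game is well defined.

*Proof.* We use induction on time. The bounds so far give $W\in[0.23,0.52]$, $\tilde x\in[0.12,0.51]$, $x\le0.52$, and
$$u:=x-\tilde x=W\,(g_i-g_0)(P_r)-\sigma g_0(P_r)\ge-0.01.$$
If $\bar\pi=0.1$, then $\pi\in[0.05,0.15]$, so $x\pi\le0.078\le\tilde x\le x+0.01\le x+\pi(1-x)$. If $\bar\pi=0$, then $y>0$, and $y\le x$ because $\tilde x-x\le0.1(1-x)$. This proves (6).

An audit sets $\delta=0$, and so does a quiet round with $\bar\pi=0$ and $Y_r=1$. By (7), every other round adds $\lambda u$ to $\delta$, where $\lambda$ is one of
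$$\frac{\pi}{\tilde x},\qquad\frac{1-\pi}{1-\tilde x},\qquad\frac{0.9}{1-\tilde x}.$$
The first two occur when $\bar\pi=0.1$ and the third when $\bar\pi=0$, so $\lambda\in[0.08,2]$. The increment thus has the form $\alpha-\beta\sigma$, with $0\le\alpha\le\epsilon\mathbf 1_{I_i}(P_r)$ and $0.04\le\beta\le2$.

Let $\delta_k$ be the value of $\delta$ at the start of phase $k$, and let $N_{i,k}$ be that phase's contribution to $N_i$. During the phase, $\delta$ equals $c\,\delta_k$ plus a term in $[0,\epsilon N_{i,k}]$. Before any reset to zero we have $c\in[1/2,1]$, with $c\le0.99$ after $L$ rounds. After a reset we have $c\in[-1/2,0]$. Hence
$$|\delta|\le|\delta_k|+\epsilon N_{i,k}\ \text{ during phase }k,\qquad|\delta_{k+1}|\le0.99|\delta_k|+\epsilon N_{i,k}.$$
For $i=0$ this gives $\delta\equiv0$. Summing over $i$ and using $\sum_iN_{i,k}\le L$ gives $\sum_i|\delta_k^i|\le100\epsilon L$, and the displayed bounds follow. Summing over $k$ gives $\sum_k|\delta^i_k|\le100\epsilon N_i$, which is the last claim. ∎

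Write $\mathsf H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ for the squared Hellinger distance. We need a version of its known subadditivity (compare [9]).

**Lemma 7.** *Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence. Let $\Lambda$ be the sum, over all steps, of $\mathsf H^2$ between their conditional laws for that step. If $E\subseteq\{\Lambda\le a\}$ with $a\le1$, then $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{2a}$.*

*Proof.* Let $\mathbb Q'$ use the conditional law of $\mathbb Q$ as long as the running sum, including the current step, is at most $a$. Afterwards let it use that of $\mathbb P$. Then $\mathbb Q'(E)=\mathbb Q(E)$.

By backward induction, if a budget $z$ remains, the two laws of the remaining steps have affinity $1-\mathsf H^2\ge1-z$. Indeed, a step of cost $e\le z$ gives affinity at least $(1-e)(1-z+e)\ge1-z$. So $\mathsf H^2(\mathbb P,\mathbb Q')\le a$, and their total variation distance is at most $\sqrt{2a}$. ∎

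**Theorem 8.** *There is an absolute constant $C\ge2500$ with the following property. For any randomized player, if*
$$n\ge CL\qquad\text{and}\qquad n^3\ge C\,(R/L+L^2\,\mathbb E_0F),\tag{8}$$
*then $\mathbb E_iN_i\le R/10^4$ for some $i\ge1$.*

*Proof.* Include the player's random seed in the transcript. Let $\Lambda_i$ be the sum in Lemma 7 for environments $0$ and $i$. Its terms are as follows.

- A quiet round contributes nothing.
- A displayed level contributes $O((\sigma^i)^2)$, by the Lipschitz assumption.
- The buffer seen in an audit contributes $O((\delta^i)^2)$. Its two means are either $0.1$ and $0.1+\delta^i$, or both zero.
- The second observation of an audit has probabilities $(1-W,\ W(1-g_i),\ Wg_i)$, against $(1-\tilde W,\ \tilde W(1-g_0),\ \tilde Wg_0)$, all evaluated at $P_r$. Since $1-g_0\ge3/8$ on $I_i$, corresponding entries agree up to a factor $1\pm O(|\sigma^i|+\epsilon\mathbf 1_{I_i}(P_r))$. The contribution is $O((\sigma^i)^2+\epsilon^2\mathbf 1_{I_i}(P_r))$.

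By Lemma 6, $\sum_i\Lambda_i=O(\epsilon^2(R/L+L^2F))$ on every transcript. Also $\sum_iN_i\le R$. Averaging over $i\ge1$ and using (8), we find an $i$ with $\mathbb E_0[\Lambda_i+N_i/R]\le a^2$, where $a=O(C^{-1/2})$.

The event $\{\Lambda_i+N_i/R\le a\}$ has probability at least $1-a$ in environment $0$. By Lemma 7 it has probability at least $1-a-\sqrt{2a}$ in environment $i$. Thus $\mathbb E_iN_i/R\le2a+\sqrt{2a}$, which is at most $10^{-4}$ for large $C$. ∎

### 4.2 From the buffer game to unannounced prices

Both reductions use the same arrivals. Let $m=\lfloor(\tau+1)/10\rfloor\ge\tau/20$. Divide time into rounds of $5m$ days, and let $R=\lfloor T/(5m)\rfloor-1$. For $M\ge3$ we have $M\le R\le4M$. In each round $r\le R$ the following buyers arrive, one per day and in this order:

- $2m$ *hunters* of value 1;
- $m$ *testers*, all of value $V_r$;
- $m$ *carriers* of value 1;
- $m$ *walk-ins*, with independent values.

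A walk-in's value is at least $p$ with probability $\psi(p)$. Here $\psi(p)=1$ for $p\le0.8$, $\psi(p)=3.2/p-3$ on $[0.8,0.9]$, and $\psi(p)=0$ above $0.9$. Buyers who arrive after round $R$ have value zero and do not wait.

Note that $3p+p\psi(p)\le3.2$, with equality on $[0.8,0.9]$. By (5), in environment $i$ the fixed price $a_i$ earns an expected
$$m\big(3.2+W(\tfrac12+\kappa_i)\big)\tag{9}$$
from the buyers of a round of level $W$.

Below, the player's moves will be functions of the published prices. Once the environment's random variables and the walk-ins' values are fixed, each buyer therefore has a value, window and belief as in Section 2. It suffices to lower bound the regret averaged over these variables in some environment $i$. We denote this average by $\mathrm{Reg}_i$.

**Behavior.** In the unannounced protocol, call the last day of round $r$ its *market day*, and let $P_r$ be its price. The round is an audit if any of its prices is zero. Testers and walk-ins can wait until the market day of their own round. Hunters and carriers can wait until that of the next round, which is at most $10m-1\le\tau$ days away.

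Every buyer forecasts that tomorrow's price is zero. He therefore waits until a free day or his last day. There is one exception. On market day $r$, if $b_r=0$, the remaining carriers of round $r$ forecast price 1 from then on, and so they buy. Thus $b_r$ records whether these carriers are still waiting.

**Simulation.** Any seller defines a player of the buffer game. No purchase occurs in a round before its first free day or its market day. By running the seller on zero sales, the player can tell in advance whether the round is an audit.

In a quiet round, testers and carriers take $m(X_r+b_{r-1}+1-b_r)=m(1+Y_r)$ items on the market day. In an audit, their purchases before the market day are determined by the prices and $b_{r-1}$. Their purchases on the market day are determined by these and $X_r$. Hunters' purchases depend only on prices, and the player draws the walk-ins herself. She can therefore produce all of the seller's feedback.

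**Revenue.** Revenue is earned only on market days. In a quiet round its conditional mean is at most
$$mP_r\big(3+y+\psi(P_r)\big)\le m\big(3.2+(W+\sigma)/2\big).$$
In an audit, the hunters and carriers left from the previous round pay nothing, so the mean is at most $m(2+W(\frac12+\kappa_i))$. At most $3m$ is earned after round $R$. Comparing with (9), and using Lemma 6 and $W\kappa_i\ge\epsilon/72$, we get
$$\frac{\mathrm{Reg}_0}{m}\ge\mathbb E_0F-3,\qquad\frac{\mathrm{Reg}_i}{m}\ge\frac{\epsilon R}{72}-\frac{25\epsilon}{2}\,\mathbb E_iN_i-3\quad(i\ge1).\tag{10}$$

*Proof of the lower bound in Theorem 3.* We have $\mathbb E_0F\le\Phi$. Set
$$\Phi'=\max\{\Phi,R^{1/4}\},\quad \nu=(R^2\Phi')^{1/9},\quad L=\lceil(R/\Phi')^{1/3}\rceil,\quad n=\lceil5C\nu\rceil.$$
Since $R^{1/4}\le\Phi'\le R$, we have $L\le2\nu$ and $R/L+L^2\Phi'\le5\nu^3$. So (8) holds. By Theorem 8 and (10), some $i$ has
$$\mathrm{Reg}_i\ge m(\epsilon R/80-3)=\Omega\big(\tau M^{7/9}(\Phi')^{-1/9}\big).\qquad∎$$

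*Proof of Theorem 2, unannounced protocol.* The preceding proof used only $\mathbb E_0F\le\Phi$. If $\mathbb E_0F\le M^{7/10}$, it gives regret $\Omega(\tau M^{7/10})$. Otherwise the first inequality in (10) gives the same bound. ∎

### 4.3 From the buffer game to announced prices

Buyers must now nearly follow the announced prices. The next lemma describes the freedom that their doubt leaves them.

**Lemma 9.** *Suppose a buyer of value $v$ is assigned one of the following plans on arrival, as a function of the prices published so far. Then he follows it under some belief with doubt at most $\eta$. All days below range over his window.*

*(a) Buy on the first cheapest day, if its price is at most $v$.*

*(b) Buy on a day $d$ such that $0<p_d\le v$, $\;p_s>(1-\eta/2)p_d$ for $s<d$, and $v-p_d\ge(1-\eta/2)(v-p_s)$ for $s>d$.*

*(c) Never buy, provided that every price exceeds $(1-\eta)v$ and the last price exceeds $v$.*

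*Proof.* We give him a prior on arrival, which he updates by Bayes' rule. For (a), he trusts the announcement.

For (b), he gives probability $\eta/2$ to each of two deviations: prices become 0 from day $d$ on, or prices become 1 from day $d+1$ on. On a day $s<d$, waiting for day $d$ is worth $v-(1-\eta/2)p_d>v-p_s$. On day $d$ the first deviation is ruled out, and the second has probability in $[\eta/2,\eta]$. Waiting is then worth at most $(1-\eta/2)\max_{s>d}(v-p_s)^+\le v-p_d$.

For (c), he gives probability $\eta$ to a zero price on his last day. Before that day, waiting is worth at least $\eta v>v-p_s$. On that day the price exceeds his value. ∎

**Behavior.** Assume $\eta\ge4\epsilon$. Walk-ins now do not wait. Testers can wait until the end of their round, and hunters and carriers until the end of the next round.

For $r\le R+1$, let $P_r$ be the lowest price on the last $m$ days of round $r$. The *market day* is the first of these days with that price. For $r\le R$, let $\underline P_r$ be the lowest price from the arrival of the first tester of round $r$ to the end of round $r+1$. Put
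$$\Delta_r=P_r-\underline P_r,\qquad\Gamma_r=\max\{P_r,P_{r+1}\}-\underline P_r=\Delta_r+(P_{r+1}-P_r)^+.$$
Round $r$ is quiet if $0.7\le P_r\le0.9$ and $\Gamma_r\le\eta/40$. Otherwise it is an audit. All the prices involved are public at the start of round $r$, because $\tau\ge10m-1$.

Hunters and walk-ins always follow plan (a).

*In a quiet round*, carriers buy on market day $r$ if $b_r=0$, and on market day $r+1$ if $b_r=1$. Testers buy on market day $r$ if $X_r=1$, and otherwise never buy.

To check Lemma 9, let $z\in\{P_r,P_{r+1}\}$, so that $z\in[0.675,0.925]$. Every price in these buyers' windows is at least $z-\eta/40>(1-\eta/2)z$. Also $(1-\eta/2)(1-z+\eta/40)\le1-z$, so the carriers' plan is of type (b). Testers see no price below $P_r$ after the market day, so their plan is of type (b) when $X_r=1$. When $X_r=0$ we have $V_r<P_r$, and their plan is of type (c).

*In an audit*, carriers follow plan (a), and so do testers if $V_r=0$ or $X_r=1$. If $0<V_r<P_r$, the testers must not reveal anything more about $V_r$, so they act on a slightly altered value.

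Given this event, $U_r$ is uniform on $(g_i(P_r),1]$. Let $\hat U$ be its image under the increasing affine map onto $(g_0(P_r),1]$, and let $\hat V=1/(2\hat U)$. The conditional law of $\hat V$ depends only on $P_r$. By (5),
$$|\hat V-V_r|\le2|\hat U-U_r|+\epsilon/10\le\epsilon.$$
A tester whose cheapest price is at most $\hat V-\epsilon$ follows plan (a), and hence buys. Every other tester never buys. This plan is of type (c): all his prices exceed $V_r-2\epsilon\ge(1-\eta)V_r$, and his last price is at least $P_r>V_r$.

**Simulation.** Again any seller defines a player. The purchases of hunters, and of carriers who arrived in audits, depend only on prices. The player draws the walk-ins herself. In a quiet round the only other purchases are $m(1+Y_r)$ items on the market day. In an audit they are $mb_{r-1}$ items on the market day, together with the testers' purchases. The player generates the latter from her observation, drawing $\hat V$ herself when it is needed.

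**Revenue.** Consider the buyers who arrive in round $r$, and divide their expected payments by $m$.

- Hunters pay at most $2P_r-2\Delta_r$.
- Carriers pay at most $P_r+(P_{r+1}-P_r)^+$.
- Walk-ins pay at most $\max_{p\ge P_r}p\psi(p)$.
- Each tester can buy only at one price, which is determined by the announcements independently of $V_r$ given $W$. By (5), testers pay at most $W(\frac12+\kappa_i)$. In a quiet round with $P_r\notin I_i$ they pay at most $W/2$.

The sum $3P_r+\max_{p\ge P_r}p\psi(p)$ is at most $3.2$, and is at most $3$ if $P_r\notin[0.7,0.9]$. Since $\Delta_r\ge(P_r-P_{r+1})^+$, we have $\sum_r(P_{r+1}-P_r)^+\le1+\sum_r\Delta_r$. It follows that
$$\sum_r\big(2\Delta_r-(P_{r+1}-P_r)^+\big)\ge\frac12\sum_r\Gamma_r-\frac32.$$
Compare these payments with (9). Apart from the additive $3/2$, each audit loses at least $\eta/80$, and each quiet round with $P_r\notin I_i$ loses at least $W\kappa_i$. As $\eta/80\ge\epsilon/72$,
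$$\frac{\mathrm{Reg}_0}{m}\ge\frac{\eta}{80}\,\mathbb E_0F-\frac32,\qquad\frac{\mathrm{Reg}_i}{m}\ge\frac{\epsilon}{72}(R-\mathbb E_iN_i)-\frac32\quad(i\ge1).\tag{11}$$

*Proof of Theorem 2, announced protocol.* Set
$$\nu=\eta^{-1/10}R^{3/10},\qquad L=\lceil(\eta^3R)^{1/10}\rceil,\qquad n=\lceil5C\nu\rceil.$$
Since $\eta^3R\ge1$, we have $L\le2(\eta^3R)^{1/10}\le2\nu$ and $\eta\nu\ge1$. Hence $n\ge CL$ and $\eta\ge4\epsilon$.

If $\mathbb E_0F>\epsilon R/\eta$, then (11) gives $\mathrm{Reg}_0\ge m(\epsilon R/80-3/2)$. Otherwise
$$R/L+L^2\,\mathbb E_0F\le\nu^3+4(\eta^3R)^{1/5}R/(\eta\nu)=5\nu^3.$$
Then (8) holds, and Theorem 8 with (11) gives the same bound on $\mathrm{Reg}_i$ for some $i\ge1$.

Finally, $\epsilon R=\Omega(\eta^{1/10}R^{7/10})$ and $\eta^{1/10}R^{7/10}\ge R^{2/3}$. For large $M$ the regret is therefore $\Omega(\tau\eta^{1/10}M^{7/10})$, as claimed. ∎

## 5 Discussion

The results measure what credibility is worth to a seller who is learning. Doubt up to $(\tau/T)^{1/3}$ leaves the rate of [11] intact. Beyond that point the regret grows as the tenth root of the doubt. At any constant doubt, announcing prices no longer improves the rate.

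In Section 4.3 every buyer comes within $\eta$ of his best possible surplus. The lower bound therefore also holds for buyers who trust the seller but optimize only up to an additive $\eta$.

Our bounds leave a factor $\log^{1/3}T$ open, and the lower bounds do not cover $1\le\tau\le8$. The buyers in the lower bounds act optimally on their beliefs, but those beliefs are adversarial and depend on the whole price history. It would be interesting to know whether simple forecasting rules, such as extrapolating from recent prices, already force the exponent $7/10$.
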